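# THE PRICE OF CONVEXITY FROM ONE AFFINE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why should nearly convex squared losses force low sign-rank? A recent theorem (Anonymous, 2026) bounds by $q+1$ the sign-rank of every sign matrix that a bounded $q$-parameter model realizes with margin $\mu$. It assumes $\rho$-weakly convex squared losses on a convex domain of radius $R$, with $\rho R^2<4\mu-2\mu^2$. We give a simpler proof with the same hypotheses and threshold. The two endpoint losses trap the prediction between a concave and a convex function, and any affine function between these has the required signs. The proof is self-contained and uses no convex hulls, variance estimate, or compactness. It also bounds approximate rank. At any fixed distance below the threshold, this removes Forster's theorem from the application to parities and improves the dimension bound from $2^{d/2}$ to the optimal order $2^d$.

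## 1 INTRODUCTION

The main theorem of Anonymous (2026, Theorem 2) says that a model with nearly convex squared losses has the sign patterns of an affine model. Its proof treats the sign matrix one row at a time, in four steps:

1. Divide the parameter witnesses according to sign.
2. Bound a loss on each of the two convex hulls, using Jensen's inequality with a variance correction.
3. Separate the hulls strictly, using compactness and a closest pair of points.
4. Handle separately the rows in which only one sign occurs.

All four steps concern the arrangement of the witnesses, although the curvature hypothesis never mentions them. This suggests a question:

> Can the affine model be obtained from the losses alone, before a sign matrix is chosen?

**Results.** It can. For each input, the prediction $h$ is within $h^2/2+\rho R^2/4$ of an affine function of the parameters. This error is smaller than $|h|$ exactly when $\rho R^2<4|h|-2h^2$, which is the threshold of the theorem. Thus one sandwich lemma (Lemma 1) and one pointwise inequality replace the four steps (Theorem 2). The lemma is proved in full from the definition of convexity and the least-upper-bound property of $\mathbb R$. Since the approximation controls values, it also determines the order of the dimension needed for parities (Theorem 4). For differentiable models on compact domains, even the lemma is unnecessary: a tangent plane does the job (Proposition 5).

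**Position relative to prior work.** The sign-rank theorem, its setting, and the parity application are due to Anonymous (2026), whose proof is the only earlier one we know. Before that, Chornomaz et al. (2025, Theorem 3 of the arXiv version) obtained a sign-rank bound for exact reductions to convex optimization, also by strictly separating compact convex sets.

Lemma 1 is the classical sandwich theorem, a form of Fenchel duality (Rockafellar, 1970; Lewis & Lucchetti, 2000). Our proof of it is the familiar one-dimensional extension step from the Hahn–Banach theorem. Sandwich theorems have been used for affine approximation before (Nikodem & Wąsowicz, 1995). A function $Q$ for which both $Q\pm h$ are convex is a *control function* for $h$ in the terminology of Veselý & Zajíček (1989). The spectral estimate in Section 4 is a standard approximate-rank argument; see Klivans & Sherstov (2010) for such arguments in learning theory. Our contribution is to observe that the squared losses supply a control function small enough to preserve signs, and to draw the consequences.

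## 2 SETTING AND THE SANDWICH LEMMA

Let $\Theta\subseteq\mathbb R^q$ be nonempty and convex. A *direct parameterization* assigns a prediction $h_\theta(x)\in[-1,1]$ to every $\theta\in\Theta$ and every input $x$. Its *endpoint losses are $\rho$-weakly convex*, where $\rho\ge0$, if both functions

$$\theta\longmapsto (h_\theta(x)\pm1)^2+\frac\rho2\|\theta-c\|^2 \tag{1}$$

are convex on $\Theta$ for every $x$. The choice of $c\in\mathbb R^q$ is immaterial, since changing it adds an affine function. When $\Theta$ lies in the closed Euclidean ball $B(c,R)$, we write $\bar\rho=\rho R^2$.

The model *realizes* $S\in\{-1,1\}^{a\times b}$ *with margin* $\mu$ if some inputs $x_i$ and witnesses $\theta_j\in\Theta$ satisfy $S_{ij}h_{\theta_j}(x_i)\ge\mu$ for all $i,j$. The *sign-rank* $\mathrm{sr}(S)$ is the least rank of a real matrix $M$ with $S_{ij}M_{ij}>0$ for all $i,j$.

**Lemma 1 (Classical sandwich theorem).** *Let $f:\Theta\to\mathbb R$ be convex and $g:\Theta\to\mathbb R$ concave, with $g\le f$. Then some affine function $A$ satisfies $g\le A\le f$ on $\Theta$.*

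*Proof.* Call $(u,v)\in\Theta^2$ a *$k$-pair* if $u-v$ vanishes beyond its first $k$ coordinates. For $k=0,\dots,q$ in turn, we find $w\in\mathbb R^q$ such that the convex function

$$E(u,v)=f(u)-g(v)-\langle w,u-v\rangle$$

is nonnegative on all $k$-pairs. For $k=0$, take $w=0$.

Suppose $w$ works for $k-1$. Let $p,p'$ be $k$-pairs whose gaps $u_k-v_k$ are $t>0$ and $-t'<0$. Their weighted average $(t'p+tp')/(t+t')$ is a $(k-1)$-pair. Convexity therefore gives $t'E(p)+tE(p')\ge0$, that is,

$$-E(p')/t'\le E(p)/t .$$

Choose a real $\alpha$ between all the left sides and all the right sides. This is possible because swapping $u$ and $v$ negates the gap, so the two families are both nonempty or both empty. Adding $\alpha$ to $w_k$ subtracts $\alpha$ times the gap from $E$, so the new $w$ works for $k$.

At $k=q$ we have $g(v)-\langle w,v\rangle\le f(u)-\langle w,u\rangle$ for all $u,v\in\Theta$. Choose $\beta$ between all the left and right sides, and set $A=\langle w,\cdot\rangle+\beta$. □

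## 3 A SHORT PROOF OF THE MARGIN–CURVATURE BOUND

**Theorem 2 (Weak convexity forces an affine approximation).** *Let $h$ be a direct parameterization on a convex set $\Theta\subseteq B(c,R)\subseteq\mathbb R^q$ with $\rho$-weakly convex endpoint losses. Suppose it realizes $S$ with margin $0<\mu\le1$, and put $\gamma=(4\mu-2\mu^2-\bar\rho)/4$. Then some matrix $M$ of rank at most $q+1$ satisfies $|M_{ij}-S_{ij}|\le1-\gamma$ for all $i,j$. In particular,*

$$\boxed{\bar\rho<4\mu-2\mu^2\quad\Longrightarrow\quad \mathrm{sr}(S)\le q+1.} \tag{2}$$

*Proof.* Fix an input $x$, write $h=h_\theta(x)$, and put

$$Q=\frac{h^2}{2}+\frac\rho4\|\theta-c\|^2\ \ge 0 .$$

The functions in (1) equal $2(Q\pm h)+1$. Hence $h+Q$ is convex, and $h-Q$ is concave and lies below it. Lemma 1 gives an affine function $A_x$ between them:

$$|A_x(\theta)-h_\theta(x)|\le \frac{h_\theta(x)^2}{2}+\frac\rho4\|\theta-c\|^2\qquad(\theta\in\Theta). \tag{3}$$

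Set $M_{ij}=A_{x_i}(\theta_j)$. Its rank is at most $q+1$, because the affine functions on $\mathbb R^q$ form a space of that dimension. With $t=S_{ij}h_{\theta_j}(x_i)\in[\mu,1]$, inequality (3) gives

$$|M_{ij}-S_{ij}|\le 1-t+\frac{t^2}{2}+\frac{\bar\rho}{4}\le1-\gamma,$$

since $1-t+t^2/2$ decreases on $[0,1]$. If $\gamma>0$, then $M$ has the signs of $S$. □

Implication (2) is Theorem 2 of Anonymous (2026) at full strength. The domain need not be closed or have interior, and no regularity of $h$ is assumed. The function $A_x$ depends on neither $S$, $\mu$, nor the witnesses, so a single affine model serves every sign matrix.

**Corollary 3 (Exact convexity).** *Suppose the endpoint losses are convex on a convex, possibly unbounded, domain $\Theta$. Then for every $x$ there is an affine function that has the sign of $h_\theta(x)$ at every $\theta\in\Theta$ where $h_\theta(x)\neq0$.*

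*Proof.* The derivation of (3) did not use the radius. For $\rho=0$, its right side is $h^2/2$, which is less than $|h|$ when $0<|h|\le1$. □

## 4 AN OPTIMAL-ORDER SEPARATION FROM COMPACT ReLU REPRESENTATIONS

For $T\subseteq[d]$, let $\chi_T(x)=\prod_{k\in T}x_k$. Anonymous (2026) constructs ReLU networks $g_T:[-1,1]^d\to[-1/2,1/2]$ with $O(d)$ nodes that equal $\chi_T/2$ on the Boolean vertices. That paper shows that approximating all of them below the curvature threshold requires $q+1\ge2^{d/2}$, by combining (2) with the sign-rank bound of Forster (2002). The entrywise estimate in Theorem 2 allows elementary linear algebra to be used instead.

**Theorem 4 (Dimension needed for parities).** *Let $h$ be a direct parameterization on a convex set $\Theta\subseteq B(c,R)\subseteq\mathbb R^q$ with $\rho$-weakly convex endpoint losses. Suppose every $T\subseteq[d]$ has a witness $\theta_T$ with*

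$$|h_{\theta_T}(x)-\chi_T(x)/2|\le\varepsilon<1/2\qquad(x\in\{-1,1\}^d).$$

*If $\gamma=\frac12\left(1-(\frac12+\varepsilon)^2-\frac{\bar\rho}{2}\right)$ is positive, then*

$$\boxed{q+1\ge\gamma(2-\gamma)\,2^d.} \tag{4}$$

*Proof.* Put $N=2^d$ and $H=(\chi_T(x))_{x,T}$. Orthogonality of the parities gives $H^\top H=NI$. The model realizes $H$ with margin $\mu=1/2-\varepsilon$, and for this $\mu$ the two definitions of $\gamma$ agree.

Take $M$ from Theorem 2. Its kernel has an orthonormal basis of at least $N-q-1$ vectors. Each such vector $v$ satisfies $\|(H-M)v\|^2=\|Hv\|^2=N$. Therefore

$$N(N-q-1)\le\|H-M\|_F^2\le(1-\gamma)^2N^2,$$

which rearranges to (4). □

For instance, convex losses and $\varepsilon=1/4$ give $\gamma=7/32$ and $q+1\ge\frac{399}{1024}\,2^d$.

For fixed $\gamma$, the order $2^d$ is optimal. Indeed, let $h_\theta=\sum_T\theta_Tg_T$, with $\theta$ in the probability simplex of dimension $2^d-1$. This model is bounded and represents every $g_T$ exactly. Its squared losses are convex because it is affine in $\theta$.

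## 5 THE EXPLICIT APPROXIMATION FOR SMOOTH MODELS

Lemma 1 is needed only to cover nonsmooth maps and arbitrary domains. In the smooth compact case, one can simply linearize the model at its ridge-regularized fit to the label $0$.

**Proposition 5 (A tangent plane suffices).** *In the setting of Theorem 2, fix $x$. Suppose $\Theta$ is compact and $h(\theta)=h_\theta(x)$ is differentiable on a neighborhood of $\Theta$. Let $z$ minimize $Q$ on $\Theta$. Then (3) holds for*

$$A_x(\theta)=h(z)+\langle\nabla h(z),\theta-z\rangle .$$

*Proof.* Each convex function $Q\pm h$ lies above its tangent plane at $z$, so

$$Q(\theta)\pm h(\theta)\ \ge\ Q(z)+\langle\nabla Q(z),\theta-z\rangle\pm A_x(\theta)\ \ge\ \pm A_x(\theta).$$

The last step uses $Q(z)\ge0$ and the first-order condition for a minimum on a convex set. The two choices of sign give $|A_x-h|\le Q$. □

## 6 SCOPE AND CONCLUSION

The sign-rank bound follows from the fact that the model is pointwise close to an affine one. The threshold $4\mu-2\mu^2$ marks where the approximation error reaches the margin. The general proof still rests on a separation principle, Lemma 1. What it eliminates is the analysis of the witnesses' geometry: they enter only as points at which (3) is evaluated.

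We do not improve the threshold or settle the case of equality. Theorem 4 strengthens the earlier dimension bound only when $\gamma(2-\gamma)>2^{-d/2}$. For smaller positive $\gamma$, one should still combine (2) with Forster's theorem. None of these results bounds optimization time or sample complexity.

## AI USE STATEMENT

An AI system developed the arguments and wrote this text. The proofs have not been checked by a proof assistant or an independent expert. No claim depends on a computation beyond those displayed.

## A A SHORTCUT WITHIN THE ORIGINAL ARGUMENT

The function $Q$ also shortens the original proof for a reader who prefers to keep its separation step. That step is the standard fact that finite subsets of two disjoint convex sets in $\mathbb R^q$ can be strictly separated by an affine function, taken constant if one subset is empty.

For the input $x_i$, the sets

$$K_+=\{\theta\in\Theta:Q-h<0\},\qquad K_-=\{\theta\in\Theta:Q+h<0\}$$

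are sublevel sets of convex functions, hence convex. They are disjoint because $Q\ge0$. At the witness $\theta_j$ we have $Q-S_{ij}h\le\mu^2/2-\mu+\bar\rho/4=-\gamma$. So when $\gamma>0$, each witness lies in the set carrying its sign, and the separating affine functions give (2). This version also avoids the Jensen and variance computation, but it yields only signs and does not give (3) or Theorem 4.
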